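# Solving the Fused Lasso at the speed of coordinate-wise optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise optimization is fast for the Lasso because its progress per pass over the data is governed by the average eigenvalue of $X^TX$, whereas gradient methods depend on the largest one. For the Fused Lasso, coordinate steps stall, and the known remedies lose this guarantee. We show that the loss is avoidable. For every design and every graph with $O(p)$ edges, we obtain the convergence rate that accelerated coordinate descent has for the plain Lasso, at the same cost up to a factor $p^{o(1)}$. The rate does not involve the penalty parameters. With $n$ observations and $p>n$ variables, it improves on the known first-order bounds by a factor of about $\sqrt{p/n}$ or more in running time. The algorithm works with weighted sums of columns, and maintains them so that few have to be recomputed as the fit changes. We also treat arbitrary graphs, logistic regression and the Cox model.

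## 1 Introduction

The Lasso (Tibshirani, 1996) regresses $y\in\mathbb R^n$ on $X\in\mathbb R^{n\times p}$ under an $L_1$ penalty. The Fused Lasso (Tibshirani et al., 2005) also penalizes differences of related coefficients. When the relations form a graph with edge set $E$, the function to be minimized is
$$
g(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_1\sum_{k=1}^p w_k|\beta_k|+\lambda_2\sum_{(k,l)\in E}w_{kl}|\beta_k-\beta_l| .\tag{1}
$$
We write $\beta^*$ for a minimizer and $\beta^\circ$ for a starting point.

For $\lambda_2=0$ the standard method is coordinate-wise optimization (Friedman et al., 2007). Call $O(np)$ operations a *pass*. With standardized columns, $K$ passes of the accelerated version give an error of order
$$
\frac{\|X\|_F^2}{p}\cdot\frac{\|\beta^\circ-\beta^*\|^2}{K^2},\tag{2}
$$
apart from a term involving the initial error (Fercoq and Richtárik, 2015). Accelerated gradient descent (Beck and Teboulle, 2009) has $\|X\|_2^2$ in place of $\|X\|_F^2/p$, which is always at least $p/n$ times larger.

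For $\lambda_2>0$, coordinate steps can stop short of the optimum. Höfling, Binder and Schumacher (2010) repaired this by adding up the columns of fused variables and splitting the fused sets with maximum flows. They gave no bound on the running time. On their largest example the method took more than 400 times as long as `glmnet`, a gap that they attributed to the greater difficulty of problem (1). Cut pursuit (Landrieu and Obozinski, 2017) follows a similar plan.

Methods with a rate fall short of (2). Proximal gradient descent handles the penalty by a flow computation but keeps the factor $\|X\|_2^2$. Sampling observations (Allen-Zhu, 2017) gives the factor $\|X\|_F^2/n$. Coordinate steps on a smoothed penalty give the rate $1/K$, with a constant that grows with the penalty (Alacaoglu et al., 2017; see also Chorobura and Necoara, 2024).

In this article we prove that (2) is attainable for the Fused Lasso. With $m=p+|E|$, our algorithm uses $Knm^{1+o(1)}$ operations and reaches the error
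$$
\frac{2\|X\|_F^2}{\max(m,\;m^2/n^2)}\cdot\frac{\|\beta^\circ-\beta^*\|^2}{K^2},
$$
up to an additive term that is polynomially small. On chains, trees, grids and all other graphs with $O(p)$ edges, this matches (2) for all $n$ and $p$, and it is smaller once $p\gg n^2$. We are not aware of an earlier result of this kind, even for the chain.

Section 2 describes the algorithm and states the theorems, Section 3 compares its speed with other methods, and Section 4 discusses its limitations. The proofs are in the appendix.

## 2 The Algorithm

We first reduce (1) to a sequence of dual problems in $n$ variables (Section 2.1). Solving one of them takes many small steps, and each step seems to need a full pass. To avoid this, we replace the columns of $X$ by suitable weighted sums (Section 2.2) and consult only a few of them per step (Section 2.3). Section 2.4 chooses the steps so that few are enough.

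We count arithmetic operations on real numbers, including elementary functions and random draws. A quantity is *moderate* if its size is at most $m^{O(1)}$. An error is *negligible* if it can be made smaller than any fixed power of $1/m$ within the stated cost. *With high probability* means that the failure probability is negligible. The letter $C$ denotes sufficiently large constants, and $m$ is assumed to exceed a constant.

### 2.1 Reduction to a dual problem

Add a node $0$ whose coefficient is fixed at zero. The *penalty edges* are the edges of $E$, with $w_e=\lambda_2w_{kl}$, and the edges $(k,0)$, with $w_e=\lambda_1w_k$. We also add a second copy of each $(k,0)$, called a *ridge edge*, with $w_e=0$. Let $(B\beta)_e=\beta_k-\beta_l$ for $e=(k,l)$. For a flow $f$, the vector $B^Tf$ then lists the net outflows of the nodes $1,\dots,p$. We always write $z\in\mathbb R^p$ for the part of $f$ on the ridge edges.

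Put
$$
S=\max(\sqrt m,\;m/n),\qquad \rho=\|X\|_F^2/S^2 .
$$
As in Frostig et al. (2015), the outer loop is the accelerated proximal point method, which minimizes $g(\beta)+\frac\rho2\|\beta-b\|^2$ for $K$ centers $b$. After rescaling $\beta$ by $\sqrt\rho$, each of these problems has the form
$$
\text{minimize }\ \tfrac12\|y-X\beta\|^2+\sum_ew_e|(B\beta)_e|+\tfrac12\|\beta-b\|^2,\qquad\text{where }\|X\|_F\le S.\tag{3}
$$
With $Q(u)=\frac12\|u-y\|^2$, its dual is to minimize
$$
D(u)=Q(u)+\min\left\{\tfrac12\|z\|^2:\ B^Tf=b+X^Tu,\ \ |f_e|\le w_e\text{ on penalty edges}\right\}.\tag{4}
$$
The function $D$ is 1-strongly convex, with minimizer $u^*$. The optimal $z(u)$ in (4) is the residual from projecting $b+X^Tu$ on a convex set, so it is $S$-Lipschitz in $u$. By duality, $z(u^*)$ solves (3).

Let $\Lambda=Cm\log m$ and $\Gamma=1000\Lambda$. Scaling $y,b,w,u$ by a common factor scales $D$ by its square. It therefore suffices to carry out the following task, which we call a *round*:

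> Given $x_0$ with $D(x_0)-D(u^*)\le\Gamma$, find $x$ with $D(x)-D(u^*)\le\Gamma/4$.

A round stays in the ball $\mathcal B$ of radius $2\sqrt\Gamma$ around $x_0$. Note that $\|x_0-u^*\|^2\le2\Gamma$.

### 2.2 Fused columns

Give the edges lengths $\ell_e>0$, equal to 1 on ridge edges, and let $\|f\|_\ell=\sum_e\ell_e|f_e|$. A *fused column* is a weighted sum $a_j\in\mathbb R^n$ of columns of $X$, together with a flow $P_j$ along a single path, scaled so that $\|P_j\|_\ell=1$. For a collection of fused columns put
$$
N(v)=\sum_j|a_j\cdot v| .
$$

**Theorem 1.** *Suppose that the lengths and their inverses are moderate, and that $Z$ changes of length arrive in $T\le m^2$ batches. There is $\gamma=m^{o(1)}$ such that we can maintain a collection of fused columns with the following properties.*

1. *For all $v$, $\ X^Tv=\sum_j(a_j\cdot v)B^TP_j$.*
2. *Each edge lies on at most $\gamma$ of the paths.*
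3. *$N(v)\le\gamma\|f\|_\ell$ whenever $B^Tf=X^Tv$.*
4. *A fused column is never modified, and it is deleted if an edge of its path changes length.*

*In total $(m+Z)m^{o(1)}$ fused columns are created, and the expected cost is $(nm+nZ+mT)m^{o(1)}$.*

The proof is in Appendix B. For fixed lengths the construction is a variant of the $\ell_1$-oblivious routing of Rozhoň et al. (2022); see also Kyng et al. (2025). What we add is that a change of length affects only $m^{o(1)}$ fused columns on average.

Routing $X^Tv$ on the ridge edges gives $N(v)\le\gamma\|X^Tv\|_1$. Taking expectations over a standard normal $v$ yields
$$
A:=\sum_j\|a_j\|\le\gamma\sum_k\|X_k\|\le\gamma\sqrt m\,S,\tag{5}
$$
where $X_k$ is column $k$. This is how the Frobenius norm enters. By a *sample at $v$* we mean the vector $A\operatorname{sign}(a_j\cdot v)\,a_j/\|a_j\|$, with $j$ drawn with probability $\|a_j\|/A$. Its norm is at most $A$ and its mean is a subgradient of $N$ at $v$.

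We fix the parameters
$$
\kappa=\frac1{20\gamma},\qquad\zeta=\frac{\kappa}{C\log m},\qquad\eta=\zeta^2,\qquad\vartheta=\frac{C\gamma\log m}{\eta}.
$$

### 2.3 How to follow the dual variable using a flow problem

We replace the capacities in (4) by a smooth cost. Let $\sigma_e(s)=\max(w_e-|s|,\sigma_0)$ on penalty edges, where $\sigma_0=m^{-C}$, and let $\sigma_e=1$ on ridge edges. Define
$$
\phi_e''=\sigma_e^{-2},\quad\phi_e(0)=\phi_e'(0)=0,\qquad G(f)=\sum_e\phi_e(f_e),\qquad d_e(s,s')=\Big|\int_s^{s'}\frac{1}{\sigma_e}\Big| .
$$
Step $t$ uses a *reference flow* $r_t$ and the lengths $\ell_{t,e}=1/\sigma_e(r_{t,e})$. As in Chen et al. (2022), an edge is short when it has much spare capacity. We write $N_t$ for the function $N$ in force during step $t$.

To keep the lengths from changing often, we tie the flow to its reference by a Huber penalty. Let $H(d)=d^2/2$ for $d\le\zeta$ and $H(d)=\zeta d-\zeta^2/2$ otherwise, and put
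$$
F_t(f)=G(f)+\sum_eH\big(d_e(f_e,r_{t,e})\big).
$$

Each fused column stores a number $\theta_j$. To *read* it at $x$ means to set $\theta_j=a_j\cdot x$, which costs $O(n)$. A round begins by minimizing $G$ subject to $B^Tf=b+X^Tx_0$. We call the minimizer $f_0$, take its computed value as $r_1$, build the fused columns and read them all at $x_0$.

**Algorithm 1** (step $t$, towards $u\in\mathcal B$, with maximal size $\bar\tau\le1/8$).

1. Mark each fused column independently with probability $1-\exp(-\vartheta\bar\tau|a_j\cdot(u-x_{t-1})|)$.
2. Choose $\tau\in[0,\bar\tau]$, put $x_t=x_{t-1}+\tau(u-x_{t-1})$, and read the marked columns at $x_t$.
3. Let $f_t$ minimize $F_t$ subject to $B^Tf=b+\sum_j\theta_jB^TP_j$ and $\sigma_e(f_e)\ge\sigma_e(r_{t,e})/2$ for all $e$.
4. Let $E_t$ be the set of edges whose computed distance $d_e(f_{t,e},r_{t,e})$ exceeds $1.5\zeta$. Let $r_{t+1}$ be the computed flow on $E_t$ and $r_t$ elsewhere. Update the fused columns, and read the new ones at $x_t$.

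The marking is done without evaluating all the products $a_j\cdot(u-x_{t-1})$; see Lemma 2. Sketches were used for a similar purpose in linear programming by van den Brand et al. (2020).

The optimality condition for $f_t$ is $\nabla F_t(f_t)+\nu_t=B\beta_t$, where $\beta_t$ and $\nu_t$ are the multipliers of the equality and inequality constraints. With $q_t=\nabla G(r_t)$, define
$$
\xi_t=\sum_j(a_j\cdot x_t-\theta_j)P_j,\qquad W_t=\sum_e|\nu_{t,e}|/\ell_{t,e},\qquad V_t=F_{t+1}(f_t)+q_{t+1}\cdot\xi_t+Q(x_t),
$$
$$
\chi_t=F_t(f_t)+q_t\cdot\xi_t+Q(x_t)-V_{t-1}.
$$
The sum defining $\xi_t$ is taken at line 3, so that $B^T(f_t+\xi_t)=b+X^Tx_t$. Thus $\xi_t$ is the flow that we have not yet seen, $V_t$ estimates $D(x_t)$, and $\chi_t$ is the change in this estimate before the references move. At the start we set $B\beta_0=\nabla G(f_0)$, $\beta_{-1}=\beta_0$, $\xi_0=\nu_0=0$ and $W_0=0$.

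We cannot afford to compute $X\beta_t$. Lemma 4 supplies substitutes $\psi_t$ and $\hat\psi_t$ such that, for all $v$,
$$
|(\psi_t-X\beta_t)\cdot v|\le\tfrac\kappa2N_{t+1}(v),\qquad|(\hat\psi_t-X(2\beta_t-\beta_{t-1}))\cdot v|\le\tfrac\kappa2N_{t+1}(v).\tag{6}
$$

### 2.4 Choosing the directions

The number of readings grows with $N_t(x_t-x_{t-1})$, so we penalize directions in which $N_t$ is large. This does not obstruct convergence, because the direction towards $u^*$ has enough slope to pay the penalty (Lemma 3(c)).

For $n^2\ge m$ we use an extrapolated gradient, as in Chambolle and Pock (2011). The penalty is handled by an inner loop in the manner of Lan (2016), with the geometric stopping rule of Lei and Jordan (2017). Each inner iteration uses one fused column and costs $O(n)$ after the draw.

**Algorithm 2** (a round for $n^2\ge m$). Put $\tau=\bar\tau=1/(8S)$, $J=\lceil S\rceil$, $T=\lceil400/\tau\rceil$ and $u_0=x_0$. For $t=1,\dots,T$:

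1. Set $v_0=u_{t-1}$. For $i=1,2,\dots$, draw a sample $h_i$ at $v_{i-1}-x_{t-1}$ and let
$$
v_i=\operatorname*{argmin}_{v\in\mathcal B}\ \tau\big[(\hat\psi_{t-1}+2\kappa h_i)\cdot v+Q(v)\big]+\tfrac12\|v-v_0\|^2+\tfrac J2\|v-v_{i-1}\|^2 .
$$
After each $i$, stop with probability $1/J$ and put $u_t=v_i$.
2. Apply Algorithm 1 with $u=u_t$.

Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

For $n^2<m$, solving $\sqrt m$ flow problems is too expensive. We then let a cutting plane method propose the points $u$. Moving an interior point towards such proposals resembles the scheme of Ben-Ameur and Neto (2007).

**Algorithm 3** (a round for $n^2<m$). Run the cutting plane method of Fact 3 on the cube around $\mathcal B$. Answer a proposal $u\notin\mathcal B$ by a halfspace containing $\mathcal B$. For $u\in\mathcal B$, repeat the following, where $t$ is the last completed step.

1. Let $h$ be the average of $\lceil C\gamma S\log^2m\rceil$ samples at $u-x_t$, and put
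$$
\hat s(v)=(\psi_t+2\kappa h)\cdot(v-x_t)+Q(v)-Q(x_t)-W_t .
$$
2. If $\hat s(u)>-\Lambda$, *reject* $u$: answer with $\{v:\nabla\hat s(u)\cdot(v-u)\le0\}$ and take the next proposal. End the round if this gradient is zero.
3. Otherwise *accept* $u$: apply Algorithm 1 with $\bar\tau=S/\big(8(h\cdot(u-x_t)+2m)\big)$. Regard $\chi_{t+1}$ as a function $\chi(\tau)$. If $\chi(\bar\tau)\le2S$, take the *full* step $\tau=\bar\tau$. If not, take $\tau=0$ when $\chi(0)\ge S$, and otherwise bisect until $S\le\chi(\tau)\le2S$.

Return the $x_t$ with the smallest $V_t$.

### 2.5 The complete algorithm

The complete algorithm takes $K$ accelerated proximal steps and solves each problem (3) by $O(\log m)$ successive rounds. Every round is run $O(\log m)$ times under a time limit, and the result with the smallest value of $D$ is kept.

**Theorem 2.** *Consider (1) on any graph, with any design and nonnegative penalties. Suppose that $n$, $K$, $1/\varepsilon$, the input numbers, $\|\beta^\circ\|$ and $\|\beta^*\|$ are moderate. The algorithm uses $Knm^{1+o(1)}$ operations and, with high probability, returns $\hat\beta$ with*
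$$
g(\hat\beta)-g(\beta^*)\le\frac{2\|X\|_F^2\,\|\beta^\circ-\beta^*\|^2}{\max(m,\;m^2/n^2)\,K^2}+\varepsilon .
$$

The proof is in Appendix C.

Restarting gives linear convergence. Suppose that $g(\beta)-g(\beta^*)$ is at least $\mu/2$ times the squared distance from $\beta$ to the set of minimizers, with $1/\mu$ moderate. Then $K=O(1+\sqrt{\rho/\mu})$ halves the error, up to $\varepsilon$. On a graph with $O(p)$ edges, any inverse polynomial accuracy therefore costs
$$
\Big(np+n\min(n,\sqrt p)\,\frac{\|X\|_F}{\sqrt\mu}\Big)\,p^{o(1)}.
$$

### 2.6 Extensions to logistic regression and the Cox proportional hazards model

Replace the squared error by $\mathcal L(X\beta)$, where $\mathcal L$ is convex with an $L$-Lipschitz gradient, and $L$, $1/L$, $\mathcal L(0)$ and $\nabla\mathcal L(0)$ are moderate. Suppose that its proximal map can be computed with negligible error in $nm^{o(1)}$ operations. Then Theorem 2 holds with its first term multiplied by $2L$.

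To see this, divide the objective by $2L$. Within (3), add a negligible multiple of $\|X\beta\|^2$ to the loss, and let $Q(u)$ be the conjugate of the resulting loss at $-u$. This $Q$ is 1-strongly convex, and its gradient has a moderate Lipschitz constant. Its value, gradient and proximal map follow from the proximal map of $\mathcal L$, and the constraint $v\in\mathcal B$ is handled by bisection on one multiplier. The proofs use nothing else about $Q$.

For logistic regression $L=1/4$, and the proximal map consists of $n$ scalar problems.

For the Cox model, order the observations by their distinct times and let $\delta_k$ be the event indicators. Then $\mathcal L(v)=\sum_k\delta_k(\log\sum_{l\ge k}e^{v_l}-v_k)$, and we may take $L=\sum_k\delta_k$. Put $\varphi(s)=s\log s$. Backward induction with the identity
$$
M\log(e^s+e^{s'})=\max_{a+c=M}\{as+cs'-\varphi(a)-\varphi(c)+\varphi(M)\}
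$$
gives
$$
\mathcal L(v)=\max\sum_k\big[(a_k-\delta_k)v_k-\varphi(a_k)-\varphi(c_{k-1})+\varphi(c_{k-1}+\delta_k)\big].
$$
The maximum is over $a,c\ge0$ with $a_k+c_k=\delta_k+c_{k-1}$ and $c_0=c_n=0$. These are flow constraints, and $\varphi(c)-\varphi(c+\delta_k)$ is convex. The proximal map of the conjugate is therefore a convex flow problem with $O(n)$ edges, which Fact 1 solves.

## 3 Speed

Table 1 compares proven bounds for a graph with $O(p)$ edges, columns of norm one, $p\ge n$ and $\|\beta^\circ-\beta^*\|=1$.

| Method | Problem | Error after $K$ passes |
|---|---|---|
| Accelerated coordinate descent | Lasso only | $1/K^2$ |
| Accelerated proximal gradient | Fused Lasso | $\lVert X\rVert_2^2/K^2$, at least $(p/n)/K^2$ |
| Accelerated sampling of observations | Fused Lasso | $(p/n)/K^2$ |
| Smoothed coordinate descent | Fused Lasso | $1/K$, times a penalty-dependent factor |
| Theorem 2 | Fused Lasso | $\min(1,n^2/p)/K^2$ |

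*Table 1. Constants, factors $p^{o(1)}$ and terms involving the initial error are omitted.*

For any target error below one, Theorem 2 saves a factor of at least $\sqrt{p/n}$ in passes over the two accelerated methods for the Fused Lasso. When $p\ge n^2$ and the target is below $n^2/p$, the factor is $p/n^{3/2}$. A cutting plane method applied directly to the dual needs about $n$ passes, plus $n^3$ operations, whatever the conditioning. It remains preferable when $K$ would have to exceed $n$.

## 4 Discussion

Up to subpolynomial factors, the guarantee that makes coordinate-wise optimization attractive for the Lasso also holds for the Fused Lasso on every sparse graph. The separability of the penalty is thus not needed for this rate. Our method keeps the ingredients of Höfling et al. (2010), namely summed columns, flow problems and a Huber penalty, although it does not move one coefficient at a time.

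The result is theoretical. The factor $m^{o(1)}$ is large, and we make no claim about timings. The count treats $X$ as dense, and on dense graphs one unit of work is $n|E|$ rather than $np$. Removing either restriction is an open problem.

## A A brief summary of the tools used

**Fact 1 (flows).** A minimum-cost flow with $O(m)$ edges and moderate integer data can be found in $m^{1+o(1)}$ operations (Chen et al., 2022; van den Brand et al., 2023). The same holds, with negligible error, for separable convex costs on intervals. Here we assume that a moderate feasible flow is known, that a moderate optimum exists, and that on moderate ranges the costs are computable, moderate and Hölder continuous with a moderate constant.

The extension is a scaling argument in the spirit of Hochbaum and Shanthikumar (1990). Allow only changes by circulations in multiples of a small $\delta$. This loses a negligible amount, as is seen by rounding down a cycle decomposition. Interpolate each cost increment linearly between the feasible points among $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$. By convexity, the interpolant lies above the increment, and its value at $\Delta/2$ is at most half the increment at $\Delta$. One linear flow problem, with rounded slopes, therefore halves the remaining gap up to a negligible error.

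**Fact 2 (proximal points;** Schmidt et al., 2011, Proposition 2 and its proof, with zero smooth part**).** Let $b^{(1)}=\beta^{(0)}=\beta^\circ$. Let $\beta^{(i)}$ minimize $g(\beta)+\frac\rho2\|\beta-b^{(i)}\|^2$ to within $\delta$, and put $b^{(i+1)}=\beta^{(i)}+\frac{i-1}{i+2}(\beta^{(i)}-\beta^{(i-1)})$. With $R=\|\beta^\circ-\beta^*\|+5K^2\sqrt{\delta/\rho}$, the first $K$ iterates stay within $R$ of $\beta^*$, and $g(\beta^{(K)})-g(\beta^*)\le2\rho R^2/K^2$.

**Fact 3 (cutting planes;** Jiang et al., 2020, Theorem 1.1**).** Consider a moderate cube in $\mathbb R^n$. There is a method that proposes points and receives, for each, an arbitrary halfspace with that point on its boundary. It stops after $O(n\log m)$ proposals and $O(n^3\log m)$ operations. With high probability, the intersection of the cube and the halfspaces then contains no ball of radius $m^{-C}$.

**Fact 4 (partitions;** Miller et al., 2015**).** For $\Delta>0$, a random partition of a weighted graph can be computed in $m\log^{O(1)}m$ operations with two properties. With high probability each cluster has a rooted spanning tree of weighted depth $O(\Delta\log m)$. Each given node has distance at least $\Delta$ from all other clusters with probability at least $1/2$.

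**Fact 5 (sketches;** Indyk, 2006**).** For a fixed vector, the median absolute value of its inner products with $O(\delta^{-2}\log m)$ independent standard Cauchy vectors is, with high probability, within a factor $1\pm\delta$ of its $L_1$ norm.

## B Proof of Theorem 1

We begin with fixed lengths.

**Lemma 1.** *There is $\alpha=\log^{O(1)}m$ such that, in expected time $m\log^{O(1)}m$, we can find path flows $P_j$ with $\|P_j\|_\ell=1$ and weights $c_{jk}$, with $c_{j0}=0$, for which:*

- *(a) $\sum_jc_{jk}B^TP_j$ is the $k$-th unit vector, for $k=1,\dots,p$;*
- *(b) each node has at most $\alpha$ nonzero weights, and each edge lies on at most $\alpha$ paths;*
- *(c) $\sum_j|c_{jk}-c_{jl}|\le\alpha\ell_e$ for every edge $e=(k,l)$.*

*Proof.* Use the scales $\Delta_i=2^i\min_e\ell_e$, up to the first one that exceeds 1. At the lowest scale the clusters are the single nodes. At the highest there is one cluster, whose tree consists of the ridge edges and has root 0. At every other scale take the clusters of $O(\log m)$ partitions from Fact 4.

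For a cluster $\mathcal C$ of scale $i$, put $\bar\pi_{\mathcal C}(k)=\min(1,\operatorname{dist}(k,\mathcal C^c)/\Delta_i)$. These values are found by Dijkstra's algorithm. With high probability all depth bounds hold and $\sum_{\mathcal C}\bar\pi_{\mathcal C}(k)\ge1$ at every node and scale. We check this and repeat otherwise. Divide by this sum to obtain weights $\pi_{\mathcal C}(k)$ that add to one at each scale. Each $\bar\pi_{\mathcal C}$ is $1/\Delta_i$-Lipschitz, and a node lies in $O(\log m)$ clusters per scale. Hence, for $e=(k,l)$,
$$
\sum_{\mathcal C\text{ of scale }i}|\pi_{\mathcal C}(k)-\pi_{\mathcal C}(l)|\le C\ell_e\log m/\Delta_i.\tag{7}
$$

For intersecting clusters $\mathcal C,\mathcal C'$ of scales $i$ and $i+1$, fix a common node and join the two roots through it along the two trees. This walk has length $O(\Delta_i\log m)$. Let node $k$ send the amount $\pi_{\mathcal C}(k)\pi_{\mathcal C'}(k)$ along each such walk. The result is a unit flow from $k$ to 0, and a circulation when $k=0$.

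Split every tree into heavy paths, and cover each heavy path by its dyadic segments. An edge then lies in $O(\log m)$ segments per tree, and a path to the root is a disjoint union of $O(\log^2m)$ segments. The segments, oriented and scaled, are the $P_j$. Write the flow of node $k$ as $\sum_j\bar c_{jk}P_j$ using this decomposition, and put $c_{jk}=\bar c_{jk}-\bar c_{j0}$. Then (a) and (b) hold. By (7), the amounts sent by $k$ and $l$ between scales $i$ and $i+1$ differ by $O(\ell_e\log m/\Delta_i)$ in total. Multiplying by the length of the walks and summing over the scales gives (c). ∎

*Proof of Theorem 1.* Let $L=\lceil\sqrt{\log m}\rceil$, $M=\lceil m^{2/L}\rceil$ and $\gamma=(3\alpha+1)^{L+1}$. The fused columns are kept in levels $0,\dots,L$.

To *build* level $i$, discard the levels $i,\dots,L$ and form the residual
$$
\tilde X=X-\sum_{j\text{ in levels below }i}a_j(B^TP_j)^T .
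$$
Apply Lemma 1 with the current lengths. Create $a_j=\sum_kc_{jk}\tilde X_k$ for each $j$ that has a nonzero weight at a nonzero column of $\tilde X$. By Lemma 1(a), property 1 holds after every build. At the start we build level 0.

When a batch arrives, we apply two rules until neither deletes anything more.

- If an edge changes length, delete every fused column whose path uses it or that has a nonzero weight at one of its ends.
- If a fused column is deleted, delete every fused column of a higher level that has a nonzero weight at one of the two ends of its path.

After batch $t$ we build the smallest level $i\ge1$ for which $M^{L-i}$ divides $t$. Properties 1, 2 and 4 are now immediate.

For property 3, let $B^Tf=X^Tv$ and fix a level $i$. Write $c_j=(c_{jk})_k$. For a fused column $j$ of this level,
$$
a_j\cdot v=(Bc_j)\cdot\Big(f-\sum_{j'}(a_{j'}\cdot v)P_{j'}\Big),
$$
where $j'$ ranges over the lower levels as they were when level $i$ was built. Suppose that $j$ is still present. Then $c_j$ vanishes at the ends of every edge changed since that time, and at the ends of every path $P_{j'}$ deleted since then. We may therefore remove these edges from $f$ and these terms from the sum. The remaining flow is the same for all present $j$ of level $i$, and it uses only unchanged edges. If $N^{(i)}$ denotes the part of $N$ from level $i$, Lemma 1(c) gives
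$$
N^{(i)}(v)\le\alpha\Big(\|f\|_\ell+\sum_{i'<i}N^{(i')}(v)\Big).
$$
By induction, $N(v)\le(1+\alpha)^{L+1}\|f\|_\ell$.

It remains to count. A changed edge directly deletes at most $3\alpha$ fused columns per level, and each deletion causes at most $2\alpha$ more per higher level. One change thus causes at most $\gamma$ deletions. When level $i\ge1$ is built, $\tilde X$ is the sum of $a_j(B^TP_j)^T$ over the fused columns deleted from lower levels since a lower level was last built. Each such term has at most two nonzero columns, and so leads to at most $2\alpha$ new fused columns at cost $O(n)$ each. A deletion takes part in at most $M$ builds of each level. Apart from the first $O(\alpha m)$, we therefore create $O(\alpha\gamma LMZ)$ fused columns. Lemma 1 and the remaining work on the graph cost $m^{1+o(1)}$ per batch. ∎

## C Proof of Theorem 2

We need five lemmata. The first three concern any sequence of $T\le m^2$ steps of Algorithm 1.

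**Lemma 2.** *With high probability, every step satisfies*
$$
\ell_{t,e}|\xi_{t,e}|\le\eta\quad\text{for all }e.\tag{8}
$$
*Outside an event of negligible probability, line 1 can be carried out in $nm^{o(1)}(1+\bar\tau N_t(u-x_{t-1}))$ expected operations, at an additional cost of $nm^{o(1)}$ per fused column created or deleted.*

*Proof.* Put $v=\bar\tau(u-x_{t-1})$. Fix a fused column and a time at which it is read, and add up $|a_j\cdot v|$ over the following steps. The indicator that it has not been marked, multiplied by the exponential of $\vartheta$ times this sum, is a martingale. So the sum exceeds $\eta/\gamma$ without a mark with probability at most $e^{-\vartheta\eta/\gamma}=m^{-C}$. A union bound gives $|a_j\cdot x_t-\theta_j|\le\eta/\gamma$ throughout. Property 2 and $\ell_e|P_{j,e}|\le1$ then give (8).

For the implementation, place the fused columns in the leaves of a fixed balanced binary tree. Give each leaf $O(\log^3m)$ independent Cauchy variables, and store at each node the corresponding weighted sums of the $a_j$ below it. An update costs $n\log^{O(1)}m$. At the same cost, Fact 5 estimates the sum of $|a_j\cdot v|$ below a node within a factor $1\pm1/(C\log m)$.

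Descend from the root, choosing children in proportion to their estimates. This reaches leaf $j$ with a known probability $\pi_j\ge|a_j\cdot v|/(2N(v))$. If $\tilde N$ is the estimate at the root, make a Poisson$(4\vartheta\tilde N)$ number of descents, and keep each with probability $|a_j\cdot v|/(4\tilde N\pi_j)\le1$. The numbers kept at the leaves are independent Poisson$(\vartheta|a_j\cdot v|)$ variables. We mark the leaves where they are positive.

Now compare with an ideal process that draws the marks directly. It does not depend on the Cauchy variables, so all estimates along it are accurate with high probability. On that event the two processes can be coupled to agree. ∎

From now on we analyze the ideal process. We also let it mark, free of charge, any fused column whose sum above exceeds $\eta/\gamma$. Then (8) always holds, and the actual algorithm still agrees with the ideal one with high probability.

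Let $f^*$ attain the minimum in (4) at $u^*$, and define
$$
\Phi_t=V_t-G(f^*)-Q(u^*),\qquad s_t(u)=X\beta_t\cdot(u-x_t)+Q(u)-Q(x_t)-W_t,
$$
$$
R_t=\sum_{e\in E_t}d_e(f_{t,e},r_{t,e}),\qquad M_t=\|\xi_t-\xi_{t-1}\|_{\ell_t},\qquad \epsilon_t=8\zeta M_t+16\eta R_t .
$$
Note that $|E_t|\le R_t/\zeta$. By convention $R_0=m$ and $E_0=E_{-1}=\emptyset$.

**Lemma 3.** *The following hold, where $u$ and $\tau$ are those of step $t$. Parts (c) and (d) include $t=0$.*

- *(a) $\Phi_t-\Phi_{t-1}\le\chi_t-\zeta R_t/4$.*
- *(b) $\chi_t\le\frac\tau{1-\tau}s_t(u)-\frac12\|z_t-z_{t-1}\|^2+\epsilon_t$.*
- *(c) $s_t(u^*)+4\kappa N_{t+1}(u^*-x_t)\le-\Phi_t+\Lambda$.*
- *(d) $D(x_t)-D(u^*)\le\Phi_t+\Lambda$, and $\Phi_0\le\Gamma+\Lambda$.*
- *(e) $\sum_{t\le T}M_t\le4\sum_{t\le T}N_t(x_t-x_{t-1})$.*
- *(f) $\|\beta_t-\beta_{t-1}\|^2\le8\|z_t-z_{t-1}\|^2+8\zeta R_{t-1}$.*

*Proof.* We first consider a single edge and drop its index. Since $\sigma$ is 1-Lipschitz, $\sigma(s)/\sigma(s')\le e^{d(s,s')}$. The derivative of the Huber term has absolute value $\min(d(s,r_t),\zeta)/\sigma(s)$. Adding this term to $\phi$ gives a second derivative between $(1-\zeta)/\sigma^2$ and $3/\sigma^2$, so $F_t$ is convex. The inequality constraint in line 3 is an interval containing $0$ and $r_t$, on which $1/\sigma\le2\ell_t$. With line 4, this gives
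$$
|B\beta_t-\nu_t-q_t|\le4\ell_t\,d(f_t,r_t),\qquad d(f_t,r_{t+1})\le2\zeta,\qquad\ell_{t+1}\le3\ell_t.\tag{9}
$$
If $\nu_t\ne0$, then $|f_t|=w-\sigma(r_t)/2$, the sign of $\nu_t$ is that of $f_t$, and the edge belongs to $E_t$.

(a) On an edge of $E_t$ we have $d=d(f_t,r_t)\ge\zeta$. Moving the reference lowers the Huber term by at least $\zeta d/3$ and changes $q$ by at most $3\ell_td$. By (8), $V_t-V_{t-1}\le\chi_t-(\zeta/3-3\eta)R_t$.

(b) The function $F_t$ is 1-strongly convex in $z$, so
$$
F_t(f_t)-F_t(f_{t-1})\le(B\beta_t-\nu_t)\cdot(f_t-f_{t-1})-\tfrac12\|z_t-z_{t-1}\|^2 .
$$
By (9), $\sigma(f_{t-1})\ge\frac34\sigma(r_t)$, and hence $\nu_t\cdot(f_t-f_{t-1})\ge W_t/4$. Moreover,
$$
B\beta_t\cdot(f_t-f_{t-1})=X\beta_t\cdot(x_t-x_{t-1})-B\beta_t\cdot(\xi_t-\xi_{t-1}).
$$
By (8) and (9), $\ell_t|\xi_t-\xi_{t-1}|\le4\eta$ on each edge. Treating the edges outside and inside $E_t$ separately, we get
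$$
(q_t-B\beta_t)\cdot(\xi_t-\xi_{t-1})\le8\zeta M_t+16\eta R_t+4\eta W_t .
$$
Together these show
$$
\chi_t\le X\beta_t\cdot(x_t-x_{t-1})+Q(x_t)-Q(x_{t-1})-W_t/5-\tfrac12\|z_t-z_{t-1}\|^2+\epsilon_t .
$$
Let $\tau'=\tau/(1-\tau)\le1/7$. Then $x_t-x_{t-1}=\tau'(u-x_t)$, and convexity gives $Q(x_t)-Q(x_{t-1})\le\tau'(Q(u)-Q(x_t))$. This proves (b).

(c) Integrating $\phi''(s+h)\ge(\sigma(s)+|h|)^{-2}$ twice, and using $x-\log(1+x)\ge x/2-1$, gives
$$
\phi(s+h)\ge\phi(s)+\phi'(s)h+\frac{|h|}{2\sigma(s)}-1 .
$$
Put $Y=\sum_e|f^*_e-f_{t,e}|/\sigma_e(f_{t,e})$. The capacity constraints on $f^*$ imply $\nu_t\cdot(f^*-f_t)\le W_t/2$. Summing over the at most $2m$ edges and allowing for the Huber term, we obtain
$$
G(f^*)\ge G(f_t)+B\beta_t\cdot(f^*-f_t)-W_t/2+(\tfrac12-\zeta)Y-2m .
$$
Here $B\beta_t\cdot(f^*-f_t)=X\beta_t\cdot(u^*-x_t)+B\beta_t\cdot\xi_t$. Since $d(f_t,r_{t+1})\le2\zeta$, we have $G(f_t)\ge F_{t+1}(f_t)-m$ and $|B\beta_t-\nu_t-q_{t+1}|\le4\zeta/\sigma(f_t)$. With (8), the latter gives $B\beta_t\cdot\xi_t\ge q_{t+1}\cdot\xi_t-\eta W_t-m$. Therefore
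$$
s_t(u^*)+0.4Y\le-\Phi_t+4m .
$$
Finally, $B^T(f^*-f_t-\xi_t)=X^T(u^*-x_t)$. Property 3 gives $N_{t+1}(u^*-x_t)\le\gamma(2Y+m)$, and (c) follows from $4\kappa\gamma=1/5$.

(d) Let $u\in\mathcal B$, and let $f(u)$ attain the minimum in (4). On a penalty edge, $0\le\phi(s)\le C\log m$ for $|s|\le w$. Hence
$$
D(u)\le Q(u)+G(f(u))\le D(u)+Cm\log m.\tag{10}
$$
At $x_0$ and $u^*$ this gives the bound on $\Phi_0$.

Optimality in (4) means that $(Bz(u))_ef_e(u)=w_e|(Bz(u))_e|$ on penalty edges. So any flow with $B^Tf=b+X^Tu$ satisfies
$$
\tfrac12\|z\|^2\ge\tfrac12\|z(u)\|^2-\sum_{\text{penalty edges}}|(Bz(u))_e|\,(|f_e|-w_e)_+ .
$$
As $\phi(s)\ge(|s|-w)_+^2/(2\sigma_0^2)$, it follows that
$$
Q(u)+G(f)\ge D(u)-\tfrac12\sigma_0^2\|Bz(u)\|^2\ge D(u)-1 .
$$
Apply this at $x_t$ to the flow $f_t+\xi_t$. By (8) and (9), $Q(x_t)+G(f_t+\xi_t)\le V_t+m$. Together with (10) at $u^*$, this proves (d).

(e) The error $a_j\cdot x_t-\theta_j$ starts at zero, changes by $a_j\cdot(x_t-x_{t-1})$, and returns to zero at a reading or a deletion. The total size of these returns is at most that of the increments. The flow $P_j$ has length 1 while it is present, and by (9) at most 3 just after its deletion.

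(f) Let $[\cdot]$ truncate each coordinate to $[-\zeta,\zeta]$. On the ridge edges the optimality condition reads
$$
\beta_t=z_t+[z_t-r_t]\quad(t\ge1),\qquad\beta_0=z_0.\tag{11}
$$
For a fixed reference this is 2-Lipschitz in $z_t$. The change of reference alters at most $R_{t-1}/\zeta$ coordinates, each by at most $2\zeta$. ∎

**Lemma 4.** *We can compute $W_t$, $V_t$ and $\chi_t$ with negligible error, and vectors $\psi_t,\hat\psi_t$ satisfying (6). With $O(\log m)$ trial values of $\tau$ per step, the expected cost of $T$ steps is at most*
$$
m^{o(1)}\,\mathbb E\Big[mT+n\Big(m+T+\sum_tR_t+\sum_t\bar\tau N_t(u-x_{t-1})\Big)\Big].\tag{12}
$$

*Proof.* The flow that uses only ridge edges is feasible in line 3. The Huber terms have moderate Lipschitz constants, and $G$ is strongly convex with an inverse polynomial modulus. So $f_t$ is moderate, and Fact 1 finds it with negligible error. Equation (11) then gives $\beta_t$, and the optimality condition gives $\nu_t$ and $W_t$.

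For an edge vector $q$ put $\Psi(q)=\sum_j(q\cdot P_j)a_j$. All coefficients $q\cdot P_j$ can be recomputed in $m^{1+o(1)}$ operations. Updating $\Psi(q)$ then costs $O(n)$ per fused column created or deleted, and $O(\gamma n)$ per changed entry of $q$. The identity
$$
q\cdot\xi_t=\Psi(q)\cdot x_t-\sum_j(q\cdot P_j)\theta_j
$$
yields $V_t$ and $\chi_t$. The ridge edges absorb any change of demand, so $\chi_t$ has a moderate Lipschitz constant in $\tau$. The bisection in Algorithm 3 therefore needs $O(\log m)$ trials.

Let $\beta$ be $\beta_t$ or $2\beta_t-\beta_{t-1}$. Let $q$ be the computed value of $B\beta$ on $E_t\cup E_{t-1}$, and $q_{t+1}$ elsewhere. By (9), $|q-B\beta|\le24\zeta\ell_{t+1}$ on every edge. Property 1 gives $\Psi(B\beta)=X\beta$, so
$$
|(\Psi(q)-X\beta)\cdot v|\le24\zeta N_{t+1}(v).
$$
This is (6). From one step to the next, $q$ changes only on $E_t\cup E_{t-1}\cup E_{t-2}$. Theorem 1 with $Z\le\sum_tR_t/\zeta$, together with Lemma 2, now gives (12). ∎

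**Lemma 5.** *If $n^2\ge m$, Algorithm 2 completes a round with probability at least $0.9$, in $nm^{1+o(1)}$ expected operations.*

*Proof.* We start with the inner loop of step $t$, conditional on the past. Put
$$
\Theta(v)=\tau\big[\hat\psi_{t-1}\cdot v+Q(v)+2\kappa N_t(v-x_{t-1})\big],\qquad\delta_i=\tfrac12\mathbb E\|v_i-u^*\|^2 .
$$
The function $N_t$ is $A$-Lipschitz, and $h_i$ is an unbiased subgradient of norm at most $A$. Therefore
$$
\mathbb E\big[N_t(v_i-x_{t-1})-N_t(u^*-x_{t-1})\big]\le\mathbb E\big[h_i\cdot(v_i-u^*)+2A\|v_i-v_{i-1}\|\big].
$$
The objective defining $v_i$ is $(J+1)$-strongly convex. We compare its values at $v_i$ and $u^*$. By (5), $4\tau\kappa As-Js^2/2\le8(\tau\kappa A)^2/J\le\tau m$ for all $s$, so the comparison gives
$$
\mathbb E\big[\Theta(v_i)-\Theta(u^*)+\tfrac12\|v_i-v_0\|^2\big]\le\delta_0+J\delta_{i-1}-(J+1)\delta_i+\tau m .
$$
The stopping index $I$ is geometric, so $J\,\mathbb E\delta_{I-1}=\delta_0+(J-1)\mathbb E\delta_I$. Averaging over $I$ and using (6), we obtain, in expectation,
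$$
\begin{aligned}
&\tau\big[X(2\beta_{t-1}-\beta_{t-2})\cdot(u_t-u^*)+Q(u_t)-Q(u^*)\big]+\kappa N_t(x_t-x_{t-1})+\tfrac12\|u_t-u_{t-1}\|^2\\
&\qquad\le\|u_{t-1}-u^*\|^2-\|u_t-u^*\|^2+3\tau\kappa N_t(u^*-x_{t-1})+\tau m .
\end{aligned}\tag{13}
$$

Next, combine Lemma 3(a) and (b), multiply by $1-\tau$, and add $\tau$ times (c). This gives
$$
\begin{aligned}
\Phi_t-(1-\tau)\Phi_{t-1}\le{}&\tau\big[X\beta_t\cdot(u_t-u^*)+Q(u_t)-Q(u^*)\big]-4\tau\kappa N_{t+1}(u^*-x_t)\\
&-\tfrac14\|z_t-z_{t-1}\|^2-\tfrac\zeta8R_t+8\zeta M_t+\tau\Lambda .
\end{aligned}\tag{14}
$$
With $\Delta_t=X(\beta_t-\beta_{t-1})$, the brackets in (14) and (13) differ by $(\Delta_t-\Delta_{t-1})\cdot(u_t-u^*)$. Since $\Delta_0=0$, summation by parts gives
$$
\tau\sum_{t=1}^T(\Delta_t-\Delta_{t-1})\cdot(u_t-u^*)\le\tfrac12\|u_T-u^*\|^2+\tfrac12\sum_t\|u_t-u_{t-1}\|^2+\tfrac{\tau^2}2\sum_t\|\Delta_t\|^2 .
$$
By Lemma 3(f) and $\tau\|X\|_2\le1/8$,
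$$
\tfrac{\tau^2}2\|\Delta_t\|^2\le\tfrac1{16}\big(\|z_t-z_{t-1}\|^2+\zeta R_{t-1}\big).
$$

We now sum (13) and (14) over $t$. Each term $3\tau\kappa N_t(u^*-x_{t-1})$ is absorbed by (14) for the previous step, except the first, which is at most $\Gamma/10$ by (5). The terms $M_t$ are bounded by Lemma 3(e). Using Lemma 3(d) for the $\Phi_t$, we arrive at
$$
\mathbb E\Big[\tau\sum_{t=0}^{T-1}\big(D(x_t)-D(u^*)\big)+\frac\kappa2\sum_{t=1}^TN_t(x_t-x_{t-1})+\frac\zeta{16}\sum_{t=1}^TR_t\Big]\le5\Gamma+3\tau T\Lambda .
$$
All three sums are nonnegative. The first shows that the returned point has expected gap at most $\Gamma/40$, so Markov's inequality gives the success probability. The other two have expectation $m^{1+o(1)}$. Since $T=O(\sqrt m)=O(n)$, the cost (12) is $nm^{1+o(1)}$. The inner loops make $TJ=O(m)$ iterations on average. ∎

**Lemma 6.** *If $n^2<m$, then outside an event of negligible probability Algorithm 3 completes a round, in $nm^{1+o(1)}$ expected operations.*

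*Proof.* Here $S=m/n$. Consider one test, and let $v$ be $u-x_t$ or $u^*-x_t$. The variables $A|a_j\cdot v|/\|a_j\|$ have mean $N_{t+1}(v)$ and are bounded by $4A\sqrt\Gamma$. By (5), this bound divided by the number of samples is at most $m/(C\log m)$. Bernstein's inequality shows that their average is within $N_{t+1}(v)/2+m$ of its mean, with high probability. The average equals $h\cdot v$ for $v=u-x_t$, and bounds $|h\cdot v|$ for $v=u^*-x_t$. We assume that these estimates hold in all tests.

*Correctness.* By (6) and Lemma 3(c), $\hat s(u^*)\le-\Phi_t+2\Lambda$. Suppose that $\Phi_t\ge4\Lambda$ at every rejection. Each $\hat s$ is convex and has a moderate Lipschitz constant on $\mathcal B$. So $\hat s\le-\Lambda$ on a fixed ball of radius $m^{-C}$ around $u^*$. Then no rejection has zero gradient, and every halfspace contains this ball, contrary to Fact 3. Hence some $\Phi_t$ is below $4\Lambda$. By Lemma 3(d), the returned point has gap at most $6\Lambda$.

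*Changes of length.* For the proposal $u$ used in step $t$, put $\omega_t=N_t(u-x_{t-1})+2m$. The sampling estimate gives
$$
\frac S{12\omega_t}\le\bar\tau\le\frac S{4\omega_t}\le\frac18 .\tag{15}
$$
Consider the first $T$ steps. By Lemma 3(e), $\sum_tM_t\le ST$. Every step has $\chi_t\le3S+\epsilon_t$, by the choice of $\tau$ or, when $\tau=0$, by Lemma 3(b). Summing Lemma 3(a) and using (d) gives
$$
-2\Gamma\le\sum_t\chi_t-\frac\zeta4\sum_tR_t.\tag{16}
$$
Since $\eta=\zeta^2$, it follows that
$$
\sum_tR_t\le\frac{32}\zeta(\Gamma+ST),\qquad\sum_t\epsilon_t\le520\,\zeta(\Gamma+ST).\tag{17}
$$

*Number of steps.* Call step $t$ *repeated* if the next test accepts the same $u$. In that case (6) and the sampling estimate give $s_t(u)\le-\kappa\omega_{t+1}/2$. If the step is full, Lemma 3(b) and (15) show that
$$
\chi_t\le-\frac{\kappa S}{24}\,\frac{\omega_{t+1}}{\omega_t}+\epsilon_t .
$$
If it is not full, then $S/2\le\chi_t\le\epsilon_t$, and so $\chi_t\le-S/2+2\epsilon_t$. Thus every repeated step has $\chi_t\le2\epsilon_t$, and those with $\omega_{t+1}\ge\omega_t/2$ have $\chi_t\le-\kappa S/48+2\epsilon_t$.

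By (5), $2m\le\omega_t\le m^3$. Among any $L_0=\lceil3\log_2m\rceil$ consecutive repeated steps, at least one therefore has $\omega_{t+1}\ge\omega_t/2$. There are at most $I=O(n\log m)$ proposals, and at most one step per proposal is not repeated. So (16) and (17) give
$$
-2\Gamma\le3SI-\frac{\kappa S}{48}\Big(\frac T{L_0}-2I\Big)+1040\,\zeta(\Gamma+ST).
$$
As $\zeta=\kappa/(C\log m)$, we conclude that
$$
T\le\frac{CL_0}\kappa\Big(\frac\Gamma S+I\Big)=nm^{o(1)} .
$$

*Cost.* We have $ST\le m^{1+o(1)}$. By (15) and (17), the cost (12) is $nm^{1+o(1)}$. The tests cost $(T+I)Snm^{o(1)}$, and the cutting plane method costs $O(n^3\log m)$. Both are within the same bound. ∎

*Proof of Theorem 2.* By Lemmata 2, 5 and 6, a round stopped after a suitable $nm^{1+o(1)}$ operations succeeds with probability at least $1/2$. One product $X^Tx$ and Fact 1 evaluate $D(x)$ with negligible error. Keeping the best of $O(\log m)$ independent runs therefore halves the bound on the gap, with high probability.

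The gap at $x=0$ is moderate. After $O(\log m)$ halvings, each preceded by a moderate rescaling, it is negligible. By strong convexity $\|x-u^*\|$ is then negligible, and so is $\|z(x)-z(u^*)\|$. We compute $z(x)$ by Fact 1, using that the cost in (4) is strongly convex in $z$. This solves (3) with negligible error in $nm^{1+o(1)}$ operations.

Finally, apply Fact 2 with $\rho=\|X\|_F^2/S^2$. If this value is below $m^{-C}$, use $m^{-C}$ instead, which adds at most $\varepsilon/2$ to the bound. The centers remain moderate, and a union bound over the $K$ proximal steps completes the proof. ∎
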